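# The Price of Gaussian Modeling in Nonstationary Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments are easiest to design and analyze with Gaussian rewards, but their outcomes are usually binary or counts. We ask how many extra pulls it takes to turn one reward model into another while the experiment runs. Each extra pull can cost regret, so even a vanishing fraction of the horizon can be too many.

For $K$ arms whose parameters are $\beta$-Hölder in time, we prove a sharp dichotomy. If $\beta>1/2$, a number of extra pulls that **does not depend on the horizon** suffices. Our emulator, TAPE (*Transforming rewards by Asynchronous Playback of Embeddings*), converts rewards from any regular one-parameter family into rewards from any other, one for one and without delay. For every policy, the entire transcript is close in total variation to that of the target bandit. If $\beta\le1/2$, every accurate emulator needs a number of extra pulls linear in the horizon, unless the two families have identical score distributions.

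The approximation is multiplicative, so it preserves expected regret and small miscoverage probabilities. For $\beta>1/2$ and means bounded away from zero and one, the Bernoulli and Gaussian regret–precision frontiers for current-effect inference therefore agree, including their leading constants. Neither stable sample counts nor negligible drift is assumed.

## 1 Introduction

Sahu and Wells (2026) study a Bernoulli bandit whose means drift within a Hölder class. They determine, up to logarithms, the regret needed to maintain confidence intervals of a given width for the current treatment effects. They also give a Gaussian approximation within one block of rounds, and use it for inference and efficiency bounds. That approximation assumes that the sample counts are asymptotically deterministic and that drift is negligible relative to sampling error.

Both assumptions exclude central cases. Counts can remain random when arms are nearly tied, and drift is comparable to sampling error at the rate-optimal window length. A Gaussian description of the whole experiment, valid for every policy, would serve three purposes.

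**Design.** Policies built on Kalman filters or Gaussian dynamic programs could be run on binary outcomes with their guarantees intact.

**Inference.** Gaussian intervals and stopping rules would keep their error rates under continuous monitoring.

**Lower bounds.** A limit proved in the Gaussian model would apply to every Bernoulli procedure.

### 1.1 Gaussian approximations for adaptive experiments

Normality under stable designs goes back to Lai and Wei (1982). Without stability, Kuang and Wager (2024) and Fan and Glynn (2021) derive diffusion limits for classes of policies. Hirano and Porter (2023) give Gaussian representations of batched experiments, and Adusumilli (2025) reduces optimal bandit risk to a Gaussian control problem. These are local limit theorems, with parameters at distance of order $T^{-1/2}$ from a fixed point. A drifting bandit contains a growing number of such local problems, linked by the policy.

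### 1.2 Asymptotic equivalence and the order of time

For data collected passively, global approximation is the subject of Le Cam's theory (Le Cam, 1986; Brown and Low, 1996; Nussbaum, 1996). The closest result is due to Grama and Nussbaum (1998, 2002). They show that regression in a regular family, on a fixed equispaced design, is asymptotically equivalent to Gaussian regression when $\beta>1/2$. Their couplings use the whole sample, as does the multiresolution construction of Brown, Carter, Low and Zhang (2004). Grama and Neumann (2006) treat autoregression by embedding scores in Brownian motion, and obtain local, offline equivalence for $\beta>5/2$.

A bandit adds three constraints. The policy needs each reward before its next action. The arms cannot be sampled at past or future times. Finally, additional observations, a classical currency for comparing experiments (Le Cam, 1974; Mammen, 1986), now cost regret. Under Lipschitz drift the minimax regret has order $T^{2/3}$, so an overhead known only to be $o(T)$ says nothing about it. We therefore ask:

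> *How many extra pulls are needed to make a drifting bandit look Gaussian to every policy, and to make a Gaussian bandit look like the original one?*

### 1.3 Contributions

1. **Bounded overhead.** For $\beta>1/2$, regular families emulate one another with a number of extra pulls that is independent of the horizon (Theorem 1).
2. **A sharp threshold.** For $\beta\le1/2$, the required overhead is at least linear in the horizon (Theorem 2).
3. **Universality of the frontier.** Regret, coverage and precision transfer between families on every instance (Theorem 3).
4. **Doses and contexts.** For Lipschitz functions, bounded overhead also suffices when time is replaced by a covariate chosen in arbitrary order (Theorem 4).

We borrow the embedding of scores from the work above (see also Hall, 1969), and localization by a preliminary estimate from Nussbaum (1996). The new ingredient is a system of queues that replays the embedded paths at geometrically decreasing speeds.

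### 1.4 Organization

Section 2 defines emulation. Section 3 presents the results and the algorithm, and Section 4 concludes. The proofs are in the appendices.

### 1.5 Notation

We write $\|\cdot\|_q$ for the $L^q$ norm, $\Phi$ for the standard normal distribution function, and $\mathsf{TV}$ for total variation. The notation $\widetilde O$ hides powers of $\log T$. Constants $c,C>0$ depend only on $\beta$, $L$ and the two reward families.

As in differential privacy, write $P\preceq_{\epsilon,\rho}Q$ if
$$P(E)\le e^\epsilon Q(E)+\rho\quad\text{for every event }E.$$
This holds whenever $P(\log(dP/dQ)>\epsilon)\le\rho$, and it implies $\mathsf{TV}(P,Q)\le\epsilon+\rho$. Two successive comparisons, with parameters $(\epsilon,\rho)$ and $(\epsilon',\rho')$, give one with parameters $(\epsilon+\epsilon',\rho+e^\epsilon\rho')$.

## 2 Reward-emulation model

Let $\Theta$ be a compact interval.

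**Definition 1 (Regular family).** A family $\mathcal P=(P_x)_{x\in\Theta}$, with positive densities $p_x$ on a standard Borel space, is *regular* if the following hold.

1. The map $x\mapsto\log p_x(y)$ is twice continuously differentiable, and the score $S_x=\partial_x\log p_x$ satisfies $\mathbb E_xS_x^2=1$.
2. There are functions $H\ge1$ and $g$, and a constant $c_0$, such that for all $x,x'\in\Theta$,
$$|S_x|+|\partial_xS_x|+|g|\le H,\qquad \mathbb E_xe^{H/c_0}\le2,\qquad |\mathbb E_xg-\mathbb E_{x'}g|\ge|x-x'|.$$

Unit Fisher information is a choice of parametrization. With that choice, every nondegenerate one-parameter exponential family is regular on compact subintervals of the interior of its parameter space. Examples are $\mathcal N(x,1)$, $\mathrm{Bern}(\sin^2(x/2))$ with $\Theta\subset(0,\pi)$, and $\mathrm{Poisson}(x^2/4)$ with $\Theta\subset(0,\infty)$.

The arms are $\mathcal A=\{0,\dots,K-1\}$. For $\beta\in(0,1]$, the environments are
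$$\mathcal F_{\beta,L}=\big\{f=(f_a)_{a\in\mathcal A}:\ f_a:[0,1]\to\Theta,\ \ |f_a(u)-f_a(v)|\le L|u-v|^\beta\big\}.$$
In round $t$, a policy $\pi$ uses its random seed and past rewards to issue a *request* $(u_t,A_t)\in[0,1]\times\mathcal A$. The reward has parameter $f_t:=f_{A_t}(u_t)$.

The policy is *chronological* if $u_1\le u_2\le\cdots$. The usual nonstationary bandit has $u_t=t/T$ for $t\le T$. We also allow batches, adaptively chosen times and infinitely many rounds. The *transcript* consists of the seed, requests and rewards. Its law under a reward family $\mathcal Q$ is $\mathbb Q_f^\pi$.

**Definition 2 (Emulation).** An *emulator* from $\mathcal P$ to $\mathcal Q$ is a randomized rule that knows neither $f$ nor $\pi$. On each request it draws one real reward from $P_{f_t}$, and it may draw extra rewards at time $u_t$. It then returns a reward $\widetilde Y_t$ to the policy, before the next request.

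The emulator has *overhead* $d$ if it never draws more than $d$ extra rewards in total. Let $\widetilde{\mathbb P}_f^\pi$ be the law of the transcript seen by the policy. The emulator is *$(\epsilon,\rho)$-accurate* for $\pi$ if
$$\widetilde{\mathbb P}_f^\pi\preceq_{\epsilon,\rho}\mathbb Q_f^\pi\qquad\text{for all }f\in\mathcal F_{\beta,L}.$$

In Section 3.3, each extra draw will occupy a round and be charged to regret.

## 3 Theoretical results

Throughout, $\mathcal P$ and $\mathcal Q$ are regular families on $\Theta$, and $\epsilon,\rho\in(0,1)$. Their roles are interchangeable, so every result applies in both directions.

### 3.1 The price of emulation

**Theorem 1 (Bounded overhead).** Let $\beta\in(1/2,1]$. There is an emulator from $\mathcal P$ to $\mathcal Q$ that is $(\epsilon,\rho)$-accurate for every chronological policy, over any finite or infinite horizon, and has overhead
$$d\le CK\left(\frac K{\epsilon^2}\log^{32}\frac{2K}{\epsilon\rho}\right)^{\frac{2\beta+1}{2\beta-1}}.\tag{1}$$
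Each extra draw repeats a request made by the policy.

*Proof.* See Appendix A. ∎

**Theorem 2 (Linear overhead for rough drift).** Let $\beta\in(0,1/2]$ and $L>0$. Suppose that the scores of $\mathcal P$ and $\mathcal Q$ have different laws at some interior point of $\Theta$. Let $\pi$ request arm $0$ at times $1/T,\dots,T/T$. There is $c>0$ such that every sequence of emulators with overhead at most $cT$ satisfies
$$\liminf_{T\to\infty}\ \sup_{f\in\mathcal F_{\beta,L}}\mathsf{TV}\big(\widetilde{\mathbb P}_f^\pi,\mathbb Q_f^\pi\big)>0.$$
If $\beta<1/2$, the limit equals one.

*Proof.* See Appendix B. ∎

Consider Bernoulli and Gaussian rewards with $K$ fixed. Above the threshold, any overhead tending to infinity gives vanishing error, however slowly it grows. At or below the threshold, no overhead of order $o(T)$ does.

**Remark 1.** Theorem 1 has content even for one stationary arm. After a fixed number of initial tosses, a coin with unknown bias $p$, bounded away from zero and one, can be converted toss by toss into an *infinite* sequence whose law is within $\epsilon+\rho$ of $\mathcal N(2\arcsin\sqrt p,1)^{\otimes\mathbb N}$.

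**Remark 2.** The proof uses only two facts about the environment: $f_t$ is determined by the transcript up to request $t$, and $|f_s-f_t|\le L|u_s-u_t|^\beta$ whenever $A_s=A_t$. It therefore also covers drift that responds to the policy's past actions.

### 3.2 TAPE: Transforming rewards by Asynchronous Playback of Embeddings

TAPE records each real reward as a short Brownian path. It plays several stored paths at once and reads a target reward from their sum.

**Tapes.** Fix a regular family and a *reference value* $x\in\Theta$. Let $F$ be the law of $S_x$ under $P_x$. Draw endpoints $(U_-,U_+)$ from the law that puts mass $F(\{0\})$ at $(0,0)$ and otherwise equals
$$\frac{(v-u)\,F(du)F(dv)}{\mathbb E_x(S_x)_+},\qquad u<0<v.$$
Run an independent Brownian motion $Z$ from zero until its exit time $\sigma$ from $(U_-,U_+)$. Skorokhod's embedding theorem states that $Z_\sigma\sim F$ and $\mathbb E\sigma=\mathbb E|U_-U_+|=1$ (Durrett, 2019, Section 8.1). Finally, draw $Y$ from $P_x$ conditioned on $S_x(Y)=Z_\sigma$.

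We call $(U_\pm,Z_{[0,\sigma]},Y)$ a *tape* of *length* $\sigma$. Let $\mathsf W_\theta$ be its law when $Z$ is given drift $\theta$ and the other steps are unchanged. A *blank* tape is a draw from $\mathsf W_0$.

To *record* an observed reward $Y$, draw the rest of its tape from $\mathsf W_0(\cdot\mid Y)$. If $Y\sim P_{x+\theta}$, call the resulting law $\mathsf T_\theta$. Girsanov's theorem gives
$$\log\frac{d\mathsf T_\theta}{d\mathsf W_\theta}=\log\frac{p_{x+\theta}(Y)}{p_x(Y)}-\theta S_x(Y)+\frac{\theta^2\sigma}2.\tag{2}$$
The right side has order $\theta^2$. To this accuracy, a reward from any regular family is a Brownian path with drift $\theta$. The remaining difficulty is that the tapes received and the tapes requested have different random lengths.

**Mixers.** A *mixer* with integer parameters $J,D\ge1$ has $J$ first-in, first-out queues. Queue $j$ has capacity $c_j=6D^22^j$ and starts full of blank tapes.

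While the mixer plays, queue $j$ advances its first tape at speed $2^{-j}$. A finished tape is removed and the next one starts. An empty queue plays driftless Brownian motion at the same speed. The mixer's output is the sum of all played increments, plus an independent Brownian motion run at speed $2^{-J}$. The speeds sum to one.

**Nodes.** For a large constant $C_1$, set
$$\Lambda_k=\lceil C_1(k+\log(2K/\rho))\rceil,\qquad J_k=\lceil\beta k\rceil,\qquad m_k=4^{J_k},\qquad D_k=\Lambda_k^6.$$
A *node* of level $k$ is an arm together with a cell of the dyadic partition of $[0,1]$ into intervals of length $2^{-k}$. It is *full* once it has handled $m_k$ real rewards. Its *parent* is the node of level $k-1$ that contains it. The initial level $k_0$ is specified in (6).

---

**Algorithm 1 (TAPE).** On request $(u_t,A_t)$:

1. If this is the first request in its level-$k_0$ node, fill that node with $m_{k_0}$ extra draws of the request.
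2. Assign the request to the node of least level $k>k_0$ that contains it and is not full.
3. If this node is new, let $\bar g$ be the average of the statistic $g$ of $\mathcal P$ over its parent's real rewards. Give the node a reference value $x\in\arg\min_{x'\in\Theta}|\mathbb E_{x'}g-\bar g|$ and a mixer with parameters $(J_k,D_k)$, filled with blank $\mathcal P$-tapes at $x$.
4. Draw the real reward and record it as a $\mathcal P$-tape at $x$. Append the tape to the lowest-indexed queue that is below capacity. If there is none, store it without playing it.
5. Draw endpoints for a $\mathcal Q$-tape at $x$. Play the mixer until the increment of its output exits these endpoints, then pause it.
6. Return $\widetilde Y_t$, drawn from $Q_x$ conditioned on its score being equal to the exit value.

---

The queues explain the threshold. Over $m$ requests, supply and demand differ by about $\sqrt m$. A single queue would need that many blank tapes, and playing them at full speed would cost too much accuracy.

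In TAPE, the tapes in queue $j$ are about $4^j$ requests old, but they carry weight only $2^{-j}$. A delay of $4^j$ causes a total squared drift error of at most $4^j$ times the squared 2-variation of the parameter. The squared weight cancels this factor. The 2-variation is small on short intervals when $\beta>1/2$, however the policy spaces its requests.

### 3.3 Universality of the regret–precision frontier

We now return to one pull per round, with $u_t=t/T$. Fix a 1-Lipschitz link $\mu:\Theta\to[0,1]$, used for both families. Define
$$\mu_{t,a}=\mu(f_a(t/T)),\qquad \tau_t(a)=\mu_{t,a}-\mu_{t,0},\qquad \mathscr R_T(\pi,f)=\mathbb E\sum_{t\le T}\Big(\max_a\mu_{t,a}-\mu_{t,A_t}\Big).$$
Following Sahu and Wells, a procedure reports an interval for each current effect $\tau_t(a)$ before seeing reward $t$. It is *$(w,\delta,t_0)$-valid at $f$* if, with probability at least $1-\delta$, all its intervals cover and those from round $t_0$ onward have width at most $w$.

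**Theorem 3 (Transfer of procedures).** Let $\beta>1/2$, let $d$ be the overhead in Theorem 1, and put $\eta=L(d/T)^\beta$. Suppose that
$$C\eta\sqrt T\log^4(e/\rho)\le\epsilon.\tag{3}$$
For every procedure $\pi$ with $\mathcal Q$-rewards, there is a procedure $\pi'$ with $\mathcal P$-rewards such that the following hold at every $f\in\mathcal F_{\beta,L}$.

1. $\mathscr R_T(\pi',f)\le e^{2\epsilon}\mathscr R_T(\pi,f)+d+2\eta T+4\rho T$.
2. If $\pi$ is $(w,\delta,t_0)$-valid, then $\pi'$ is $(w+4\eta,\ e^{2\epsilon}\delta+4\rho,\ t_0+d)$-valid.

*Proof.* See Appendix C. ∎

For any class $\mathcal M\subseteq\mathcal F_{\beta,L}$, let $\mathscr R^\star_{\mathcal P}(w,\delta,t_0)$ be the minimax regret over $\mathcal M$ among procedures that are valid throughout $\mathcal M$.

**Corollary 1 (Universality).** Fix $K$, $L$, $\beta>1/2$ and $A\ge1$. Uniformly in $\mathcal M$, $w$, $\delta$ and $t_0$,
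$$\mathscr R^\star_{\mathcal P}\Big(w+\widetilde O(T^{-\beta}),\ (1+o(1))\delta+T^{-A},\ t_0+\widetilde O(1)\Big)\le(1+o(1))\,\mathscr R^\star_{\mathcal Q}(w,\delta,t_0)+\widetilde O(T^{1-\beta}).$$

*Proof.* Take $\epsilon=1/\log T$ and $\rho=T^{-A}/4$. Then $d=\widetilde O(1)$, and (3) holds for large $T$. ∎

The corollary covers the class of Sahu and Wells with means restricted to $[\kappa,1-\kappa]$. Take $f_a=2\arcsin\sqrt{\mu_a}$, which multiplies the Hölder constant by at most $(\kappa(1-\kappa))^{-1/2}$. The Gaussian counterpart observes $\mathcal N(2\arcsin\sqrt{\mu_{t,a}},1)$.

The additive corrections are $o(\sqrt T)$ in regret and $o(T^{-1/2})$ in width, below even the stationary minimax scales. In this sense the frontiers agree with their leading constants. Since Theorem 3 holds on every instance, it gives the same comparison for Bayes regret under any prior.

For Lipschitz drift, the additive regret cost is polylogarithmic. It exceeds $\log T$, so there is no conflict with the family-dependent constants of Lai and Robbins (1985).

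### 3.4 Doses and contexts

The coordinate $u_t$ can also represent a dose, a price or a context. Requests then arrive in any order.

**Theorem 4 (Arbitrary adaptive designs).** Let $(1+\sqrt5)/4<\beta\le1$. Then Theorem 1 holds for all policies, chronological or not, with the exponent in (1) replaced by $(2\beta+1)^2/(4\beta^2-2\beta-1)$.

*Proof.* See Appendix D. ∎

## 4 Conclusion

Above smoothness $1/2$, a bounded number of extra pulls changes the reward model of a drifting bandit for every policy. At or below $1/2$, linearly many are necessary. Above the threshold, sharp questions about regret and current-effect inference can therefore be studied in the Gaussian model alone.

The results concern scalar families away from the boundary of their parameter space. The exponents in (1) are not optimized, and the construction is not tuned for practical use. Theorem 2 rules out emulation but does not show that the regret frontiers differ. We do not know whether Theorem 4 extends to all $\beta>1/2$.

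## References

- Adusumilli, K. (2025). Risk and optimal policies in bandit experiments. *Econometrica* 93.
- Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32.
- Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24.
- Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26.
- Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.
- Fan, L. and Glynn, P. W. (2021). Diffusion approximations for Thompson sampling. arXiv:2105.09232.
- Grama, I. and Neumann, M. H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. *Ann. Statist.* 34.
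- Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* 111.
- Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* 11. arXiv:2412.14800.
- Hall, W. J. (1969). Embedding submartingales in Wiener processes with drift, with applications to sequential analysis. *J. Appl. Probab.* 6.
- Hirano, K. and Porter, J. R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.
- Kuang, X. and Wager, S. (2024). Weak signal asymptotics for sequentially randomized experiments. *Management Sci.* 70.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
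- Le Cam, L. (1974). On the information contained in additional observations. *Ann. Statist.* 2.
- Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- Mammen, E. (1986). The statistical information contained in additional observations. *Ann. Statist.* 14.
- Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.
- Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* 1.
- Sahu, S. and Wells, M. T. (2026). The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982.

## A Proof of Theorem 1

We prove three lemmas and then pass from the emulator to the target bandit by three changes of measure.

**Lemma A.1 (Concentration).** Let $q\ge2$ be an integer.

(i) If $\xi_1,\dots,\xi_n$ are martingale differences with $\|\xi_i\|_q\le Aq^3$, then
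$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|>eAq^4\sqrt n\Big)\le e^{-q}.$$

(ii) Suppose that, given the past, $R_i$ is $\log(dP_i/dP_i')$ evaluated at a draw from $P_i$, where $P_i$ and $P_i'$ are equivalent laws. Suppose that its conditional $L^r$ norm is at most $Ar^3$ under both laws, for all integers $r\ge2$. Then
$$\mathbb P\Big(\sum_{i\le n}R_i>64nA^2+2eAq^4\sqrt n\Big)\le e^{-q}.$$

*Proof.* Burkholder's (1988) inequality and Minkowski's inequality give
$$\Big\|\sum\xi_i\Big\|_q\le(q-1)\Big\|\Big(\sum\xi_i^2\Big)^{1/2}\Big\|_q\le Aq^4\sqrt n.$$
Markov's inequality proves (i).

For (ii), use $\mathbb E_{P_i}e^{-R_i}=1$ and $r+e^{-r}-1\le r^2(1+e^{-r})/2$. They give
$$\mathbb E_{P_i}R_i\le\tfrac12\big(\mathbb E_{P_i}R_i^2+\mathbb E_{P_i'}R_i^2\big)\le64A^2.$$
Now apply (i) to the centered variables. ∎

We apply this lemma along successive stopping times, padding with zeros if fewer than $n$ terms occur.

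**Lemma A.2 (Tapes).** The following hold uniformly in $x\in\Theta$ and integers $q\ge2$.

(i) Draw endpoints as in Section 3.2. Let $Z$ be a Brownian motion with any adapted drift bounded by $\gamma\le c/q$. Its exit time satisfies $\|\sigma\|_q\le Cq^3$ and $|\mathbb E\sigma-1|\le C\gamma$.

(ii) If $|\theta|\le c$ and $x+\theta\in\Theta$, then $\|\log(d\mathsf T_\theta/d\mathsf W_\theta)\|_q\le C\theta^2q^3$ under both $\mathsf T_\theta$ and $\mathsf W_\theta$.

*Proof.* Write $S=S_x$ and $\Delta=U_+-U_-$. Hölder's inequality gives $1\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$, so $\mathbb ES_+=\mathbb E|S|/2\ge c$. The endpoint law and the exponential moment of $H$ then give $\mathbb Ee^{c\Delta}\le C$.

(i) The function
$$\varphi(z)=\frac{e^{2\gamma|z|}-1-2\gamma|z|}{2\gamma^2},$$
read as $z^2$ when $\gamma=0$, satisfies $\varphi''/2-\gamma|\varphi'|=1$ and $0\le\varphi(z)\le z^2e^{2\gamma|z|}$. By Itô's formula, the conditional expected remaining time before exit is always at most $\Delta^2e^{2\gamma\Delta}$. Iterating this bound gives
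$$\mathbb E[\sigma^q\mid U_\pm]\le q!\,(\Delta^2e^{2\gamma\Delta})^q.$$
Since $q\gamma\le c$, Cauchy–Schwarz yields $\|\sigma\|_q\le Cq^3$.

Let $b_s$ be the drift. Applying Itô's formula to $(Z-U_-)(U_+-Z)$ gives
$$\mathbb E\sigma=\mathbb E|U_-U_+|+\mathbb E\int_0^\sigma(U_-+U_+-2Z_s)\,b_s\,ds.$$
The last term is at most $\gamma\,\mathbb E[\Delta\sigma]\le C\gamma$ in absolute value.

(ii) By Taylor's theorem, (2) is at most $\theta^2(H(Y)+\sigma)/2$ in absolute value. Under $\mathsf W_0$, part (i) gives $\|H+\sigma\|_{2q}\le Cq^3$. Both $\mathsf T_\theta$ and $\mathsf W_\theta$ have density at most $e^{|\theta|H}$ with respect to $\mathsf W_0$. This function is bounded in $L^2(\mathsf W_0)$, so Cauchy–Schwarz completes the proof. ∎

The next lemma is deterministic. Consider a mixer that serves $N\le4^J$ requests. Let $\theta_i$ be the parameter of its $i$th request minus the reference value. Assign $\theta_0=0$ to blank tapes and empty queues.

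During request $i$, define the *drift error*
$$\mathsf e=\sum_{j=1}^J2^{-j}\theta^{(j)}-\theta_i,\tag{4}$$
where $\theta^{(j)}$ belongs to the tape currently playing in queue $j$. Define also
$$\mathcal V=\sup_{0\le i_0<\dots<i_r\le N}\ \sum_{l=1}^r(\theta_{i_l}-\theta_{i_{l-1}})^2.$$

The *service time* of a request is the duration of its play step. Call the mixer *balanced* if, for every $n$, each of the following sums lies in $[n-D\sqrt n,\,n+D\sqrt n]$:

- the sum of any $n$ consecutive service times;
- the total length of any $n$ tapes started consecutively by one queue.

**Lemma A.3 (Mixing).** If the mixer is balanced and $|\theta_i|\le\gamma$ for all $i$, then, over its entire playing time,
$$\int\mathsf e^2\,ds\le68J^2D^3(\gamma^2+\mathcal V).$$

*Proof.* For $y,z\ge0$,
$$y-D\sqrt y\le z\quad\Longrightarrow\quad\sqrt y\le D+\sqrt z\quad\text{and}\quad y\le z+D\sqrt z+D^2.\tag{5}$$

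*No queue empties.* Fix $j$ and a moment during the service of request $i$. Let $i_0\le i$ be the last request just after whose insertion step the queues $1,\dots,j$ were all at capacity. Such a request exists, because this holds at request 1. Put $n=i-i_0+1$.

By the priority rule, the $n-1$ later tapes all entered queues $1,\dots,j$. The playing time $s$ since the insertion step of request $i_0$ satisfies
$$s\le n+D\sqrt n\le(\sqrt n+D/2)^2.$$
Of the tapes removed from queue $l$ in this period, all but the first were played in full. Their total length is at most $2^{-l}s$. By balance and (5), the first $j$ queues removed at most
$$(1-2^{-j})s+\tfrac52D\sqrt s+2jD^2$$
tapes. Subtracting the $n-1$ arrivals, their total shortfall from capacity is at most
$$-2^{-j}n+\tfrac72D\sqrt n+\big(\tfrac94+2j\big)D^2\le\big(\tfrac{49}{16}2^j+\tfrac94+2j\big)D^2<6D^22^j=c_j.$$
Hence queue $j$ is nonempty.

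*Tapes are recent.* Suppose that, during request $i$, queue $j$ plays the tape of request $i'<i$, where $i'=0$ for a blank. Put $n=i-i'-1$.

During the $n$ intervening requests, queue $j$ played a length of at least $2^{-j}(n-D\sqrt n)$. It used only this tape and those ahead of it in the queue. These are at most $c_j$ consecutive tapes, all of which have now started. Therefore
$$2^{-j}(n-D\sqrt n)\le c_j+D\sqrt{c_j}\le2c_j.$$
By (5), $\sqrt n\le D+\sqrt{12}\,2^jD\le4\cdot2^jD$. Thus
$$i-i'\le a_j:=17D^24^j.$$

*Summing the errors.* Let
$$\Delta_j(i)=\max\big\{|\theta_{i'}-\theta_i|:\ \max(0,i-a_j)\le i'\le i\big\}.$$
As $i$ ranges over one residue class modulo $a_j$, the maximizing intervals $[i',i]$ have disjoint interiors. Hence $\sum_i\Delta_j(i)^2\le a_j\mathcal V$.

Throughout request $i$,
$$|\mathsf e|\le\bar{\mathsf e}_i:=2^{-J}\gamma+\sum_j2^{-j}\Delta_j(i).$$
Since $N\le4^J$, Minkowski's inequality gives
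$$\Big(\sum_i\bar{\mathsf e}_i^2\Big)^{1/2}\le\gamma+\sum_j2^{-j}\sqrt{a_j\mathcal V}=\gamma+JD\sqrt{17\mathcal V}.$$
Each service time is at most $1+D\le2D$, and the claim follows. ∎

### Completing the proof

It suffices to treat the first $T$ rounds with bounds independent of $T$. Indeed, any event of an infinite transcript can be approximated by finite-horizon events under both laws at once.

**Parameters.** Put $\alpha=2\beta-1$ and
$$\gamma_k=\Lambda_k^52^{-\beta k},\qquad\zeta_k=\sqrt K\,\Lambda_k^{16}2^{-\alpha k/2}.$$
For a small constant $c_*$, let $k_0$ be the least positive integer such that
$$\zeta:=\sum_{k\ge k_0}\zeta_k\le c_*\epsilon.\tag{6}$$
For $k\ge k_0$, this ensures that $\gamma_k\Lambda_k\le c_*$ and that all queue capacities at level $k$ are at most $m_k$. For large $C_1$, we also have
$$\sum_{k\ge1}K2^{9k}e^{-\Lambda_k}\le\rho/20.\tag{7}$$

Since $\Lambda_{k+r}\le(1+r)\Lambda_k$, each tail of the series in (6) is at most $C$ times its first term. Minimality of $k_0$ therefore gives $2^{\alpha k_0}\le CK\Lambda_{k_0}^{32}/\epsilon^2$. It follows that $\Lambda_{k_0}\le C\log(2K/(\epsilon\rho))$. The overhead is at most
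$$K2^{k_0}m_{k_0}\le4K2^{(2\beta+1)k_0}\le CK\Big(\frac K{\epsilon^2}\log^{32}\frac{2K}{\epsilon\rho}\Big)^{(2\beta+1)/\alpha},$$
which is (1).

**Step 1: accurate references.** Let $\theta_t$ be $f_t$ minus the reference value of its node. For the analysis, stop the experiment before step 4 of the algorithm if a level-$k$ request has $|\theta_t|>\gamma_k$. Let $G$ be the event that this never happens, and let $\mathbb P_0$ be the law of the stopped experiment. All experiments below use the same stopping rule.

The function $M(x)=\mathbb E_xg$ is Lipschitz, since $|M'(x)|\le\mathbb E_xH^2$. The rewards in the parent of a level-$k$ node have parameters within $L2^{-\beta(k-1)}$ of $f_t$. Apply Lemma A.1(i), with $q=\Lambda_k$, to their centered values of $g$.

Except with probability $e^{-\Lambda_k}$ per parent, every request in its children satisfies
$$|\theta_t|\le|M(x)-M(f_t)|\le2|\bar g-M(f_t)|\le C\Lambda_k^42^{-\beta k}\le\gamma_k.$$
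By (7), $\mathbb P_0(G^c)\le\rho/10$.

**Step 2: Brownian input tapes.** Under $\mathbb P_0$, the tape recorded at request $t$ has conditional law $\mathsf T_{\theta_t}$. Define $\mathbb P_1$ by drawing it from $\mathsf W_{\theta_t}$ instead. Its $Y$-component serves as the real reward.

There are at most $n_k=K2^km_k$ requests of level $k$. By Lemma A.2(ii), their log-likelihood ratios satisfy Lemma A.1(ii) with $A=C\gamma_k^2$. Moreover,
$$\gamma_k^2\Lambda_k^4\sqrt{n_k}\le2\sqrt K\,\Lambda_k^{14}2^{-(2\beta-1)k/2}\le2\zeta_k.$$
Take $q=\Lambda_k$ and sum over levels to obtain
$$\mathbb P_0\preceq_{C\zeta,\,\rho/10}\mathbb P_1.\tag{8}$$

**Step 3: generating tapes as they play.** The drift of a new tape depends only on the transcript and on rewards of nodes that are already full. Until a tape's own node is full, the algorithm consults only its played portion and whether it has ended. In particular, routing never uses the length of an unfinished tape.

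By the strong Markov property, we may therefore generate $\mathbb P_1$ as follows. Draw a tape's endpoints when it starts, and generate its path while it plays. Draw whatever remains, including $Y$, when its node becomes full or the experiment stops. From now on, the filtration contains only what has been generated in this way.

Place all play steps consecutively on one clock $s$. Let $B_0,B_1,\dots$ be independent Brownian motions on this clock. In the active mixer, queue $j$ contributes
$$2^{-j}\theta^{(j)}\,ds+2^{-j/2}\,dB_j,$$
and the additional noise is $2^{-J/2}dB_0$. By Lévy's characterization, the output $X$ during request $t$ satisfies
$$dX=(\theta_t+\mathsf e)\,ds+dB,\tag{9}$$
where $B$ is a standard Brownian motion and $\mathsf e$ is given by (4). At level $k$, the drift in (9) is bounded by $\gamma_k$.

**Step 4: all mixers are balanced.** Fix a level-$k$ mixer. Consider either its service times or the lengths of the tapes started by one queue. Each such sequence has at most $2m_k$ terms.

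Condition on the past at the start of a term, before its endpoints are drawn. By Lemma A.2(i), the term has mean within $C\gamma_k$ of one and $L^{\Lambda_k}$ norm at most $C\Lambda_k^3$. By Lemma A.1(i), the sum over a given run of $n$ terms differs from $n$ by at most
$$C\Lambda_k^4\sqrt n+C\gamma_kn\le C\Lambda_k^5\sqrt n\le D_k\sqrt n,$$
except with probability $e^{-\Lambda_k}$.

There are at most $K4^k$ mixers of level $k$. The number of runs at this level is therefore at most
$$K4^k(J_k+1)(2m_k)^2\le K2^{9k}.$$
By (7), all mixers are balanced with $\mathbb P_1$-probability at least $1-\rho/20$.

**Step 5: removing the drift error.** The requests of a level-$k$ node arrive in chronological order within an interval of length $2^{-k}$. Since $2\beta\ge1$, its mixer has
$$\mathcal V\le\gamma_k^2+L^22^{-2\beta k}.$$
The first term accounts for the increment from $\theta_0=0$. Summing over the $K2^k$ nodes gives
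$$\sum_{\text{level-}k\text{ mixers}}(\gamma_k^2+\mathcal V)\le CK\Lambda_k^{10}2^{-\alpha k}.\tag{10}$$
When all mixers are balanced, Lemma A.3 yields
$$\int\mathsf e^2\,ds\le v:=CK\sum_{k>k_0}\Lambda_k^{30}2^{-\alpha k},\qquad v\Lambda_{k_0}\le C\zeta^2.$$

Define $\mathbb P_2$ by adding drift $-2^{-j/2}\mathsf e$ to each active $B_j$ with $j\ge1$, and drift $-2^{-J/2}\mathsf e$ to $B_0$. All other draws are unchanged. The output in (9) now has drift exactly $\theta_t$.

There are finitely many requests and tapes, and the drifts are bounded and piecewise constant. Thus the clock stops at a finite time under both laws, and Girsanov's theorem gives
$$\log\frac{d\mathbb P_1}{d\mathbb P_2}=\int\mathsf e\,dB+\frac12\int\mathsf e^2\,ds.$$
The exponential martingale inequality gives
$$\mathbb P_1\Big(\int\mathsf e\,dB>\sqrt{2v\Lambda_{k_0}},\ \int\mathsf e^2\,ds\le v\Big)\le e^{-\Lambda_{k_0}}\le\rho/20.$$
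Together with Step 4, this proves
$$\mathbb P_1\preceq_{C\zeta,\,\rho/10}\mathbb P_2.\tag{11}$$

**Step 6: exact target rewards.** Under $\mathbb P_2$, the endpoints, output path and returned reward of request $t$ form a $\mathcal Q$-tape with conditional law $\mathsf W^{\mathcal Q}_{\theta_t}$. Define $\mathbb P_3$ by
$$\frac{d\mathbb P_3}{d\mathbb P_2}=\prod_t\frac{d\mathsf T^{\mathcal Q}_{\theta_t}}{d\mathsf W^{\mathcal Q}_{\theta_t}},$$
with each factor evaluated at the corresponding output tape. Each factor has conditional mean one, so $\mathbb P_3$ is a probability law. The calculation of Step 2 gives
$$\mathbb P_2\preceq_{C\zeta,\,\rho/10}\mathbb P_3.\tag{12}$$

Under $\mathbb P_3$, every returned reward has conditional law $Q_{f_t}$. If the experiment is stopped, continue it with fresh $\mathcal Q$-rewards. The resulting transcript has law exactly $\mathbb Q_f^\pi$. Hence $\mathbb P_3(E\cap G)\le\mathbb Q_f^\pi(E)$ for every transcript event $E$.

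Choose $c_*$ so that $C\zeta\le\epsilon/3$. Combining Step 1 with (8), (11) and (12),
$$\widetilde{\mathbb P}_f^\pi(E)\le\frac\rho{10}+\mathbb P_0(E\cap G)\le e^\epsilon\,\mathbb Q_f^\pi(E)+\frac\rho{10}\big(2+e^{1/3}+e^{2/3}\big)\le e^\epsilon\,\mathbb Q_f^\pi(E)+\rho.\qquad∎$$

## B Proof of Theorem 2

Following the approach of Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018), we add up small advantages in many independent testing problems.

**Separating the score laws.** Let $S^P$ and $S^Q$ be the two scores at an interior point $x$ where their laws differ. The function
$$h(z)=\mathbb E_x(S^Q-z)_+-\mathbb E_x(S^P-z)_+$$
is continuous and not identically zero. Both scores are centered, so $\int h$ is half the difference of their variances, which is zero. Hence $\Delta:=h(z)>0$ for some $z$. Put
$$p=Q_x(S^Q>z)>0,\qquad b=\mathbb E_x\big[S^Q\mathbf 1\{S^Q>z\}\big]=\mathbb E_x(S^Q-z)_++zp.$$

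**The environments.** Let $\xi_1,\dots,\xi_T$ be independent uniform signs, and let $\theta=\lambda/\sqrt T$. Give arm $0$ the parameter $x+\theta\xi_t$ at time $t/T$. Interpolate linearly, keep the parameter constant on $[0,1/T]$, and keep the other arms constant.

The Hölder constant is at most $2\lambda T^{\beta-1/2}$. For large $T$, we may therefore take $\lambda=L/2$ when $\beta=1/2$, and any fixed $\lambda$ when $\beta<1/2$.

Let $I_t$ indicate that the reward seen by the policy in round $t$ has $\mathcal Q$-score above $z$. Define
$$E_\xi=\Big\{T^{-1/2}\sum_t\xi_tI_t\ge\lambda(b-\Delta/4),\quad\Big|T^{-1}\sum_tI_t-p\Big|\le T^{-1/4}\Big\}.$$
All probabilities below are averaged over $\xi$.

**The target bandit.** The pairs $(\xi_t,I_t)$ are independent and identically distributed, with
$$\mathbb E[\xi_tI_t]=\theta b+O(\theta^2),\qquad\mathbb EI_t=p+O(\theta).$$
By the central limit theorem, the probability of $E_\xi$ tends to $\Phi(\lambda\Delta/(4\sqrt p))\ge\Phi(\lambda\Delta/4)$.

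**The emulator.** Condition on all its real observations and random choices. These determine the $I_t$. Its sampling rules do not depend on $\xi$, so the likelihood factors over rounds and the signs remain independent. Their conditional means are
$$\bar\xi_t=\tanh\Big(\frac12\sum\log\frac{p_{x+\theta}(Y)}{p_{x-\theta}(Y)}\Big),$$
where the sum is over draws of arm $0$ in round $t$.

Let $Y_t$ be the required draw. Since $\tanh$ is 1-Lipschitz and $|\tanh y-y|\le y^2$,
$$|\bar\xi_t-\theta S^P(Y_t)|\le2\theta^2H(Y_t)^2+\theta\sum_{\text{extra draws at }t}H(Y).$$
The sum of $H$ over at most $d\le T$ adaptively chosen draws is at most $Cd+O_P(\sqrt T)$, by the martingale variance bound. Also, $sI\le(s-z)_++zI$ for $I\in\{0,1\}$. The law of large numbers now gives
$$T^{-1/2}\sum_t\bar\xi_tI_t\le\lambda\Big(\mathbb E_x(S^P-z)_++\frac zT\sum_tI_t+\frac{Cd}T\Big)+o_P(1).$$

Suppose that $d\le\Delta T/(4C)$. Outside an event of vanishing probability, the second condition in $E_\xi$ makes the right side at most $\lambda(b-\Delta/2)$. The first condition then requires
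$$T^{-1/2}\sum_t(\xi_t-\bar\xi_t)I_t\ge\lambda\Delta/4.$$

Conditionally, this is a sum of independent centered terms bounded by $2/\sqrt T$, with total variance $v\le1$. Use Chebyshev's inequality if $v\le T^{-1/2}$, and the Berry–Esseen theorem otherwise. In both cases the conditional probability is at most $1-\Phi(\lambda\Delta/4)+o(1)$, uniformly.

The average total variation distance is therefore at least $2\Phi(\lambda\Delta/4)-1-o(1)$. This proves the first claim. The constant in the restriction on $d$ does not depend on $\lambda$, so letting $\lambda\to\infty$ proves the second. ∎

## C Proof of Theorem 3

Let $\pi'$ run $\pi$ through TAPE, spending one real round on each draw. If real round $s$ is used for request $t(s)$, then
$$s-d\le t(s)\le s.$$
In round $s$, report the intervals that $\pi$ issued for round $t(s)$, enlarged by $2\eta$ on each side and intersected with $[-1,1]$. They are available before the draw. For the analysis, finish any requests left after real round $T$ using draws with their nominal parameters.

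This experiment differs from that of Theorem 1 in at most $T$ draws. Each has its parameter shifted by at most $\eta$, so its log-likelihood ratio is at most $\eta H$ in absolute value. Apply Lemma A.1(ii) with $A=C\eta$ and $q=\lceil2+\log(1/\rho)\rceil$. By (3), the resulting comparison has parameters $(\epsilon,\rho)$.

Composing with Theorem 1, the law $\mathbb P'$ of the simulated transcript satisfies
$$\mathbb P'\preceq_{2\epsilon,\,4\rho}\mathbb Q_f^\pi.\tag{13}$$

The sum of gaps along that transcript lies in $[0,T]$. Integrating (13) over its upper level sets bounds its expectation by $e^{2\epsilon}\mathscr R_T(\pi,f)+4\rho T$. The extra draws add at most $d$ to regret. In each other round, the time shift changes the gap by at most $2\eta$. This proves part 1.

Finally, $|\tau_s(a)-\tau_{t(s)}(a)|\le2\eta$, and $s\ge t_0+d$ implies $t(s)\ge t_0$. Whenever the simulated intervals meet their coverage and width requirements, the real intervals meet the enlarged requirements. Applying (13) to the failure event proves part 2. ∎

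## D Proof of Theorem 4

Split the interval of each level-$k$ node into
$$r_k=\big\lceil2^{2\beta k/(2\beta+1)}\big\rceil\le2^k$$
equal parts. Give each part its own mixer with parameters $(J_k,D_k)$. The mixers share the node's reference value, and the node is full after $m_k$ requests in total.

Appendix A used chronological order only to prove (10). Its other steps hold for any $\alpha\in(0,2\beta-1]$, and its union bound already allows $K4^k$ mixers at level $k$.

A mixer that serves $n$ requests, in any order, now satisfies
$$\mathcal V\le\gamma_k^2+nL^2(2^{-k}/r_k)^{2\beta}.$$
Since $m_k\le4\cdot2^{2\beta k}$, the sum of $\gamma_k^2+\mathcal V$ over the mixers of one node is at most
$$2r_k\gamma_k^2+4L^2r_k^{-2\beta}\le C\Lambda_k^{10}\,2^{-4\beta^2k/(2\beta+1)}.$$
Summing over the $K2^k$ nodes gives (10) with
$$\alpha=\frac{4\beta^2-2\beta-1}{2\beta+1}.$$
This lies in $(0,2\beta-1]$ when $\beta>(1+\sqrt5)/4$. Appendix A then gives the stated accuracy, with overhead exponent $(2\beta+1)/\alpha$. ∎
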